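\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defin}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Kt}{\tilde K}
\newcommand{\kt}{\tilde k}
\newcommand{\Sink}{\Pi^{\mathcal S}}
\newcommand{\NysSink}{\textsc{Nys-Sink}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A sharp landmark threshold for Sinkhorn distances\\ via the Nystr\"om method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
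The \NysSink{} algorithm of Altschuler, Bach, Rudi and Niles-Weed approximates the Sinkhorn distance by scaling a Nystr\"om approximation of the Gaussian kernel $e^{-\eta|x-y|^2}$. For data in a $d$-dimensional ball of radius $R$, its analysis calls for roughly $(C\eta R^2/d)^d$ landmarks, enough to make the kernel error exponentially small. We show that this many are necessary even for very coarse accuracy. If the data fill a ball or a sphere, then every Nystr\"om approximation with fewer than $(c\eta R^2/d)^d$ landmarks either has a nonpositive entry or misses some Sinkhorn distance by $cR^2$, a constant fraction of the largest cost. The constant $c$ is universal, and the landmarks may be chosen in any way. In each fixed dimension, this gives $n$-point instances on which the Nystr\"om method needs $\Omega(n)$ landmarks although rank $O(\sqrt n)$ suffices. The proof combines a local form of Hardy's uncertainty principle with a maximum principle for exponential sums in several variables.
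\end{abstract}

\tableofcontents

\section{Introduction}

Entropic regularization turns optimal transport into a matrix scaling problem \citep{Cut13}. Given distributions $\p,\q$ on a set $X$ of $n$ points in $\R^d$ and a parameter $\eta>0$, the Sinkhorn distance is
\begin{equation}\label{eq:sinkhorn}
W_\eta(\p,\q):=\min_{P\in\mathcal M(\p,\q)}\ \sum_{x,y\in X}P_{xy}|x-y|^2-\eta^{-1}H(P),
\end{equation}
where $\mathcal M(\p,\q)$ is the set of couplings and $H$ is the Shannon entropy. The minimizer is obtained by rescaling the rows and columns of the matrix $K_{xy}=e^{-\eta|x-y|^2}$, at a cost of $O(n^2)$ operations per iteration.

\citet{ABRN} reduce this cost to $O(nr)$. Their algorithm, \NysSink, replaces $K$ by its Nystr\"om approximation $\Kt$ \citep{WS01}, built from the columns of $K$ at $r$ data points called \emph{landmarks}. For data in a ball of radius $R$, they obtain $\|\log\Kt-\log K\|_\infty\le\eps'$ with $r$ at most a logarithmic factor times
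\begin{equation}\label{eq:abrn}
3\Big(6+\frac{53}{d}\eta R^2+\frac3d\log\frac{2n}{\eps'}\Big)^d .
\end{equation}
The matrix $\Kt$ does not depend on $\p$ and $\q$, and it is accurate for all marginals at once.

The derivation of \eqref{eq:abrn} appears wasteful. It controls the relative error by pushing the additive error below $e^{-4\eta R^2}$, the smallest possible entry of $K$. In fixed dimension the result is of order $(\eta R^2)^d$, whereas $O((\eta R^2)^{d/2})$ points already resolve the ball at the bandwidth of the kernel. Moreover, \citet[Section~6]{ABRN} observe good performance at ranks below their bound, and they leave this for future study. It is therefore natural to ask whether a finer analysis, better landmarks, or a weaker accuracy requirement can lower \eqref{eq:abrn}.

\subsection{Our contributions}

We show that none of these can improve the dependence on $\eta R^2$. The Nystr\"om method has a threshold at
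\[
r=\big(\Theta(\eta R^2/d)\big)^d .
\]
Above it, suitable landmarks give exponentially small error. Below it, every choice of landmarks either destroys the positivity that scaling requires, or gives an error of order $R^2$ for some marginals. The same threshold holds on a $d$-dimensional sphere. For random data in a ball, the failure affects a constant fraction of the entries and occurs for marginals spread over $\Omega(n)$ points. We also show that combining landmark columns with arbitrary coefficients saves at most a logarithmic factor at bounded relative error.

The lower bound rests on two analytic results. \textbf{(i)} If a Nystr\"om kernel does not greatly exceed the Gaussian kernel on a real ball, then their ratio grows slowly in certain complex directions (Section~\ref{sec:hardy}). \textbf{(ii)} At the center of a ball, a sum of $r$ real exponentials in $d$ variables is at most $\exp(42dr^{1/d})$ times its maximum on the outer shell, whatever the exponents are (Section~\ref{sec:sums}).

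\subsection{Prior work}

The need for positivity is a recognized obstacle to using the Nystr\"om method for transport. \citet{SC20} point out that the guarantee for \NysSink{} requires very high precision, and they propose positive features instead. \citet{GLG21} add a sparse correction to the Nystr\"om approximation. For data on algebraic varieties, \citet{AP23} improve the upper bounds on the rank. We know of no earlier proof that the number of landmarks in \eqref{eq:abrn} is necessary.

The closest lower bounds concern the spectrum or the rank. \citet{JAT26} determine the maximal effective dimension of a fixed Gaussian kernel as the precision increases. This describes the cost of a very small additive error, but does not show that such an error is needed. \citet{SZT26} study row-normalized exponential kernels with fixed row-wise $\ell_1$ error. In our notation, they prove that the worst-case rank has order $(\eta R^2)^{d/2}$. No argument based on rank alone can exceed this order in our problem, as Corollary~\ref{cor:gap} shows. Our lower bound is its square. Lower bounds specific to column selection are known in trace norm, for specially constructed matrices \citep[see, e.g.,][]{CETW}.

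Our methods have classical sources. Result (i) uses the Phragm\'en--Lindel\"of argument behind the uncertainty principle of \citet{Har33}. An exact rigidity theorem of a similar kind, for operators dominated by the heat operator, is due to \citet{CDS}. We need a statement on a bounded domain that tolerates exponentially large errors. Result (ii) is related to the Tur\'an--Nazarov inequality, whose multivariate form \citep[see][]{BY13} has a constant exponential in $r$. We obtain $r^{1/d}$ for shells by combining the polynomial method with a product inequality in the style of Gelfond and \citet{Mah62}.

\subsection{Outline of paper}

Section~\ref{sec:main} states the results. Sections~\ref{sec:hardy} and~\ref{sec:sums} establish (i) and (ii), and Section~\ref{sec:proof} combines them to prove Theorem~\ref{thm:main}. Section~\ref{sec:random} treats random data. The appendix proves the upper bound and the lower bound for arbitrary coefficients.

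\section{Main result}\label{sec:main}

\subsection{Preliminaries and notation}

\paragraph{Problem setup.}
Write $k(x,y):=e^{-\eta|x-y|^2}$ and
\[
A:=\eta R^2 .
\]
For a matrix $M$ with positive entries, let
\[
W(M):=\eta^{-1}\min_{P\in\mathcal M(\p,\q)}\big(\langle-\log M,P\rangle-H(P)\big),
\]
and let $\Sink(M)$ be the minimizer. Both depend on $\p$ and $\q$. Thus $W(K)$ is the distance \eqref{eq:sinkhorn}, while $W(\Kt)$ and $\Sink(\Kt)$ are the outputs of \NysSink{} when scaling is run to convergence.

\paragraph{Nystr\"om approximations.}
Our arguments apply to the following class of kernels.

\begin{defin}
Let $Z=\{z_1,\dots,z_r\}$ be a nonempty set of points in the ambient space, and let $K_Z:=(k(z_i,z_j))_{ij}$. A \emph{Nystr\"om-type kernel} with landmarks $Z$ is a function
\begin{equation}\label{eq:type}
\kt(x,y)=\sum_{i,j=1}^r k(x,z_i)\,U_{ij}\,k(z_j,y),\qquad 0\preceq U\preceq K_Z^{-1}.
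\end{equation}
Its matrix on $X$ is denoted by $\Kt$. We call $\Kt$ a \emph{Nystr\"om approximation} if $Z\subseteq X$ and $U=K_Z^{-1}$.
\end{defin}

This class includes ridge-regularized and rank-truncated Nystr\"om approximations, as well as those with landmarks outside the data, such as cluster centers.

\paragraph{Notation.}
Logarithms of matrices and the norms $\|\cdot\|_1$, $\|\cdot\|_\infty$ are entrywise. For $x,y\in\CC^d$, we write $x\cdot y=\sum_jx_jy_j$ and $|x|^2=x\cdot\bar x$. For a multi-index, $|\alpha|_1=\sum_j|\alpha_j|$. The closed real ball of radius $R$ about the origin is $B_R$. A set $X\subseteq\Omega$ is an \emph{$h$-net} if every point of $\Omega$ is within distance $h$ of $X$. Constants $c,C$ are positive and universal, and $c_d,C_d$ depend only on $d$. They may change between occurrences. For the standard potential theory that we use, see \citet{Ran95}.

\subsection{Main result and consequences}

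\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ such that the following holds for all $d\ge1$ and $\eta,R>0$. Let $\Omega$ be the ball of radius $R$ in $\R^d$ or the sphere of radius $R$ in $\R^{d+1}$, and let $X\subset\Omega$ be finite.
\begin{enumerate}
\item Suppose that $X$ is a $(200\eta R)^{-1}$-net of $\Omega$. Then every Nystr\"om approximation $\Kt$ with $r<(cA/d)^d$ landmarks either has a nonpositive entry or satisfies all of
\begin{subequations}
\begin{align}
\|\log\Kt-\log K\|_\infty&\ge cA,\label{eq:log}\\
\sup_{\p,\q}|W(\Kt)-W(K)|&\ge cR^2,\label{eq:value}\\
\sup_{\p,\q}\|\Sink(\Kt)-\Sink(K)\|_1&\ge c.\label{eq:plan}
\end{align}
\end{subequations}
\item Some Nystr\"om approximation with $r\le(C+CA/d)^d$ landmarks has positive entries and satisfies $\|\log\Kt-\log K\|_\infty\le e^{-A}$.
\end{enumerate}
\end{theorem}

Part 1 is the main result. Part 2 is a version of \eqref{eq:abrn} without the dependence on $n$, included to locate the threshold. Whenever $d+\log(n/\eps')=O(A)$, only the constants in \eqref{eq:abrn} can be improved. For manifolds, \citet{ABRN} bound the rank by a power of $\log(n/\eps')$ times a constant $c_{\Omega,\eta}$ whose growth in $\eta$ is not determined. Part 1 shows that for the $d$-sphere this constant is at least $\eta^d$, up to logarithmic factors.

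Other factorizations achieve a much smaller rank on the same data.

\begin{cor}\label{cor:gap}
Fix $d$ and $\eps>0$. For $A\ge1$, there is a set of $n=\Theta_d(A^d)$ points in $B_R\subset\R^d$ with the following properties. Every positive Nystr\"om approximation with $\sup_{\p,\q}|W(\Kt)-W(K)|<cR^2$ has at least $c_dn$ landmarks. On the other hand, some positive matrix $M$ of rank $O_{d,\eps}(\sqrt n)$ satisfies $\|\log M-\log K\|_\infty\le\eps$.
\end{cor}

\begin{proof}
A smallest $(200\eta R)^{-1}$-net has $(200A)^d\le n\le(1+400A)^d$, so the first claim follows from Theorem~\ref{thm:main}. For the second, we use the identity behind the positive features of \citet{SC20}:
\[
e^{-2\eta|x-u|^2}e^{-2\eta|y-u|^2}=k(x,y)\,e^{-4\eta|u-(x+y)/2|^2}.
\]
Sum over $u\in\delta\eta^{-1/2}\Z^d\cap B_{R+L\eta^{-1/2}}$. If $\delta$ is small and $L$ is large in terms of $d$ and $\eps$, the last factor sums to within a factor $e^{\pm\eps}$ of a constant, uniformly for $x,y\in B_R$. There are $O_{d,\eps}(A^{d/2})$ terms.
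\end{proof}

The marginals that witness \eqref{eq:value} and \eqref{eq:plan} in our proof have one or two atoms. The next result shows that errors of order $R^2$ also occur for spread-out marginals on random data.

\begin{theorem}\label{thm:random}
Let $X$ consist of $n$ independent uniform points in $B_R\subset\R^d$, where $C_dA^d\le n\le e^{cA}$. With probability at least $1-2e^{-c_dn}$, the following hold for every Nystr\"om-type kernel with $r<(cA/d)^d$ landmarks whose matrix $\Kt$ has positive entries.
\begin{enumerate}
\item At least $c_dn^2$ entries satisfy $|\log\Kt_{xy}-\log K_{xy}|\ge cA$.
\item There are $\p$ and $\q$, each uniform on at least $c_dn$ points, with $|W(\Kt)-W(K)|\ge cR^2$.
\end{enumerate}
\end{theorem}

Finally, one may keep the landmarks but give up the form \eqref{eq:type}, as general CUR and interpolative decompositions do.

\begin{theorem}\label{thm:general}
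Let $A\ge2d$, $N=\lfloor 2A/d\rfloor$, and $X=(2\eta N)^{-1/2}\{-N,\dots,N\}^d\subset B_R$. Let $\Kt_{xy}=\sum_{i=1}^rb_i(x)k(z_i,y)$, with arbitrary points $z_i\in\R^d$ and real coefficients $b_i(x)$. If $\Kt$ has positive entries and $\|\log\Kt-\log K\|_\infty\le t$, then
\[
r\ge c_d\Big(\frac{A}{t+\log A}\Big)^d .
\]
\end{theorem}

This is sharp for $\log A\le t\le A$. Indeed, replacing $x$ by the nearest point of a $t/(4\eta R)$-net gives error at most $t$ with $(1+8A/t)^d$ landmarks. In this range, no choice of coefficients improves on rounding by more than a constant factor.

\paragraph{Scope.}
The constant $c$ from our proof is extremely small, so Theorem~\ref{thm:main} gives the order of growth and makes no prediction at practical values of $\eta$. The lower bounds apply when the landmarks are chosen without reference to the weights $\p,\q$, as in \NysSink. They do not exclude success on particular marginals. We do not address the power of $\log(n/\eps')$ in the manifold bound of \citet{ABRN}.

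\section{Nystr\"om kernels and Hardy's uncertainty principle}\label{sec:hardy}

From now on we rescale space so that
\[
\eta=\tfrac12,\qquad k(x,y)=e^{-|x-y|^2/2}.
\]
The radius of $\Omega$ becomes $\sqrt{2A}$. The kernel matrices and the ratios $W(\cdot)/R^2$ are unchanged. Given a Nystr\"om-type kernel $\kt$, we study the ratio
\begin{equation}\label{eq:f}
f(x,y):=\frac{\kt(x,y)}{k(x,y)}=\sum_{i,j=1}^ra_{ij}\,e^{z_i\cdot x+z_j\cdot y-x\cdot y},
\end{equation}
where $a_{ij}=U_{ij}e^{-(|z_i|^2+|z_j|^2)/2}$. The right side defines an entire function on $\CC^d\times\CC^d$.

\subsection{Preliminaries: growth in the complex domain}

\begin{lemma}\label{lem:growth}
For a sum of the form \eqref{eq:type}, the condition $0\preceq U\preceq K_Z^{-1}$ holds if and only if $\kt$ and $k-\kt$ are positive semidefinite kernels. In that case, for all $x,y\in\CC^d$,
\begin{equation}\label{eq:growth}
|f(x,y)|\le e^{|x-\bar y|^2/2}\le e^{|x|^2+|y|^2}.
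\end{equation}
\end{lemma}

\begin{proof}
Let $e_x:=(x^\alpha/\sqrt{\alpha!})_{\alpha}\in\ell^2$, indexed by nonnegative multi-indices. Then $e_x^\top e_y=e^{x\cdot y}$ and $\|e_x\|=e^{|x|^2/2}$. For real $x$, the map $\phi(x):=e^{-|x|^2/2}e_x$ is a feature map for $k$. Let $\Phi$ have columns $\phi(z_i)$ and put $\mathsf T=\Phi U\Phi^\top$, so that $\kt(x,y)=\phi(x)^\top\mathsf T\phi(y)$.

Since $\Phi K_Z^{-1}\Phi^\top$ is an orthogonal projection, the condition on $U$ gives $0\preceq\mathsf T\preceq I$. Hence both kernels are positive semidefinite, and
\[
|f(x,y)|=|e^{-x\cdot y}\,e_x^\top\mathsf Te_y|\le e^{|x|^2/2+|y|^2/2-\Re(x\cdot y)}=e^{|x-\bar y|^2/2}.
\]
Conversely, evaluating the two kernels on $Z$ gives $0\preceq K_ZUK_Z\preceq K_Z$.
\end{proof}

\subsection{A local form of Hardy's theorem}

Hardy's argument shows that an entire function bounded by $e^{(\Re\zeta)^2/2}$ is constant if it is also bounded on $\R$. A bound on an interval has the following weaker consequence.

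\begin{lemma}\label{lem:hardy}
For every $\kappa\in(0,1)$ there is $\theta\in(0,1)$ with the following property. Let $\rho>0$ and $t\ge0$. If $\psi$ is entire, $|\psi(\zeta)|\le e^{(\Re\zeta)^2/2}$ on $\CC$, and $|\psi|\le e^t$ on $[-\rho,\rho]$, then
\[
|\psi(\zeta)|\le e^{t+\kappa|\zeta|^2}\qquad\text{for }|\zeta|\le\theta\rho.
\]
\end{lemma}

\begin{proof}
By symmetry it suffices to treat the first quadrant. Define $\gamma\in(0,\pi/4)$ by $\cot2\gamma=\kappa$. If $2\gamma\le\arg\zeta\le\pi/2$, then $\Re\zeta\le\kappa\Im\zeta$, so
\begin{equation}\label{eq:ray}
\log|\psi(\zeta)|\le\tfrac\kappa2\Re\zeta\,\Im\zeta\le\tfrac\kappa4|\zeta|^2 .
\end{equation}
Choose $\lambda>2$ with $\lambda\gamma<\pi/2$. On the sector $\{0\le\arg\zeta\le2\gamma,\ |\zeta|\le\rho\}$, consider the harmonic function
\[
t+\frac\kappa2\Re\zeta\,\Im\zeta+\frac{\rho^2}{2\cos\lambda\gamma}\Re\big[(e^{-i\gamma}\zeta/\rho)^\lambda\big].
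\]
All three terms are nonnegative. The first dominates $\log|\psi|$ on the real side of the sector, the second on the other side by \eqref{eq:ray}, and the third on the arc. By the maximum principle, their sum dominates $\log|\psi|$ throughout the sector. If $\theta^{\lambda-2}=\kappa\cos\lambda\gamma$ and $|\zeta|\le\theta\rho$, the third term is at most $\kappa|\zeta|^2/2$.
\end{proof}

\subsection{From real bounds to complex bounds}

We now apply Lemma~\ref{lem:hardy} in the variable $x-y$. On a smaller ball, this removes almost all of the growth in $\Re(x-y)$ that \eqref{eq:growth} allows.

\begin{prop}\label{prop:flat}
For every $\eps\in(0,1)$ there is $\sigma\in(0,1/8)$, depending only on $\eps$, with the following property. Let $\rho>0$ and $s=\sigma\rho$. If a Nystr\"om-type kernel satisfies $|f|\le e^{\eps s^2/2}$ on $B_\rho\times B_\rho$, then
\[
|f(x,y)|\le2\exp\big(\eps s^2+\tfrac32|\Im(x+y)|^2\big)\qquad\text{for all }x,y\in\CC^d\text{ with }|x|,|y|\le s.
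\]
\end{prop}

\begin{proof}
Set $\kappa=(\eps/64)^2$ and take $\theta$ from Lemma~\ref{lem:hardy}. Put $b=\theta\rho$ and $s=\kappa^{1/4}b/8$. This defines $\sigma$, and $\kappa b^2=\eps s^2$. Let $F(w,v):=f(w+v/2,\,w-v/2)$. By \eqref{eq:growth},
\begin{equation}\label{eq:F}
|F(w,v)|\le\exp\big(2|\Im w|^2+\tfrac12|\Re v|^2\big).
\end{equation}
Expand $F=\sum_{j\ge0}F_j$, where $F_j(w,v)$ is a homogeneous polynomial of degree $j$ in $v$. Fix a real unit vector $\omega$.

\emph{Two bounds on $F_j(w,\omega)$.} For $w\in B_{\rho/2}$, the function $\zeta\mapsto F(w,\zeta\omega)$ satisfies the hypotheses of Lemma~\ref{lem:hardy} with $t=\kappa b^2/2$. Cauchy's estimate on $|\zeta|=b$ gives
\[
|F_j(w,\omega)|\le M_1:=e^{3\kappa b^2/2}\,b^{-j}\qquad(w\in B_{\rho/2}).
\]
Cauchy's estimate on $|\zeta|=\sqrt\kappa\,b$, together with \eqref{eq:F}, gives
\[
|F_j(w,\omega)|\le M_2\,e^{2|\Im w|^2},\quad M_2:=e^{\kappa b^2/2}(\sqrt\kappa\,b)^{-j}\qquad(w\in\CC^d).
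\]

\emph{Interpolation in $w$.} Let $w\in\CC^d$ with $|w|\le s$. Consider $\zeta\mapsto F_j(\Re w+\zeta\Im w,\omega)$ on the upper half-disc of radius $1+\sqrt2$. The first bound applies on the diameter, because $(2+\sqrt2)s\le\rho/2$. The second applies on the arc. The diameter subtends the angle $3\pi/4$ at $\zeta=i$, so its harmonic measure from that point is $1/2$. Since $(1+\sqrt2)^2\le6$, the two-constants theorem yields
\begin{equation}\label{eq:Fj}
|F_j(w,\omega)|\le\sqrt{M_1M_2}\;e^{6|\Im w|^2}=e^{\eps s^2+6|\Im w|^2}(8s)^{-j}.
\end{equation}

\emph{Complex $v$.} For real $\vartheta$, the vector $v_\vartheta=(e^{-i\vartheta}v+e^{i\vartheta}\bar v)/2$ is real and has norm at most $|v|$. The coefficient of $e^{-ij\vartheta}$ in the trigonometric polynomial $F_j(w,v_\vartheta)$ is $2^{-j}F_j(w,v)$. Hence \eqref{eq:Fj} gives
\[
|F_j(w,v)|\le e^{\eps s^2+6|\Im w|^2}\big(|v|/(4s)\big)^j .
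\]
Take $w=(x+y)/2$ and $v=x-y$, so that $|v|\le2s$, and sum over $j$.
\end{proof}

\section{A maximum principle for exponential sums}\label{sec:sums}

The second ingredient is that an exponential sum needs many terms to form a sharp peak. This is the only place where the number of landmarks enters the argument.

\begin{prop}\label{prop:peak}
Let $G(y)=\sum_{j=1}^rb_je^{z_j\cdot y}$ with $z_j\in\R^d$ and $b_j\in\R$. For every $s>0$,
\[
|G(0)|\le\exp\big(42\,d\,r^{1/d}\big)\max_{y\in\R^d:\ s/2\le|y|\le s}|G(y)| .
\]
\end{prop}

\subsection{Products of trigonometric polynomials}

The \emph{degree} of $Q(\vartheta)=\sum_{\beta\in\Z^d}q_\beta e^{i\beta\cdot\vartheta}$ is the largest $|\beta|_1$ with $q_\beta\ne0$. We write $\|Q\|$ for its supremum norm on $\R^d$. We need a product inequality whose constant does not depend on $d$.

\begin{lemma}\label{lem:product}
If $Q_1,Q_2$ have degrees at most $D_1,D_2$, then
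\[
\|Q_1Q_2\|\ge e^{-4\pi(D_1+D_2)}\|Q_1\|\,\|Q_2\| .
\]
\end{lemma}

\begin{proof}
Normalize so that $\|Q_j\|=|Q_j(\vartheta_j)|=1$. By periodicity we may assume $\|\vartheta_2-\vartheta_1\|_\infty\le\pi$. The function $\psi_j(\zeta)=Q_j(\vartheta_1+\zeta(\vartheta_2-\vartheta_1))$ has exponential type at most $\pi D_j$. By the Phragm\'en--Lindel\"of principle,
\[
|\psi_j(\zeta)|\le e^{\pi D_j|\Im\zeta|},\qquad|\psi_1(\zeta)\psi_2(\zeta)|\le\|Q_1Q_2\|\,e^{\pi(D_1+D_2)|\Im\zeta|}.
\]
On the strip $|\Im\zeta|\le1$, the superharmonic functions $u_j=\pi D_j-\log|\psi_j|$ are therefore nonnegative, and $u_1+u_2\ge-\log\|Q_1Q_2\|$.

The mean of $u_1$ over the unit disc about $0$ is at most $u_1(0)=\pi D_1$. The mean of $u_2$ over the unit disc about $1$ is at most $u_2(1)=\pi D_2$. Both discs contain the disc of radius $1/2$ about $1/2$, so the mean of $u_1+u_2$ over that disc is at most $4\pi(D_1+D_2)$.
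\end{proof}

\subsection{Proof of Proposition~\ref{prop:peak}}

Let $\mu$ be the maximum of $|G|$ on the shell. Put $m=\lfloor r^{1/d}\rfloor$ and $h=s/(4m\sqrt d)$. Since $r<(m+1)^d$, there is a nonzero real array $(p_\alpha)$, indexed by $\alpha\in\{0,\dots,m\}^d$, with $\sum_\alpha p_\alpha e^{-hz_j\cdot\alpha}=0$ for every $j$. Consequently
\begin{equation}\label{eq:recurrence}
\sum_\alpha p_\alpha\,G(h(\beta-\alpha))=0\qquad\text{for all }\beta\in\Z^d.
\end{equation}
Note that $|h\alpha|\le s/4$. Define
\[
Q_1(\vartheta)=\sum_\alpha p_\alpha e^{i\alpha\cdot\vartheta},\qquad Q_2(\vartheta)=\sum_{|h\beta|\le s/2}G(h\beta)e^{i\beta\cdot\vartheta}.
\]
Their degrees are at most $md$ and $2md$, and $\|Q_2\|\ge|G(0)|$.

The coefficient of $Q_1Q_2$ at $\beta$ vanishes unless $|h\beta|\le3s/4$. In that case, by \eqref{eq:recurrence}, it equals minus the sum of the terms $p_\alpha G(h(\beta-\alpha))$ with $s/2<|h(\beta-\alpha)|\le s$. Its modulus is therefore at most
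\[
\mu\sum_\alpha|p_\alpha|\le\mu\,(m+1)^d\|Q_1\|\le\mu\,2^{md}\|Q_1\|.
\]
The number of $\beta$ with $|\beta|_1\le3md$ is at most $\sum_{\beta\in\Z^d}2^{3md-|\beta|_1}=2^{3md}3^d\le24^{md}$. Lemma~\ref{lem:product} now gives
\[
e^{-12\pi md}\,\|Q_1\|\,|G(0)|\le\|Q_1Q_2\|\le48^{md}\mu\,\|Q_1\|.
\]
The claim follows from $12\pi+\log48<42$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We first prove a lower bound on a continuous ball. We then pass to finite data and to the outputs of the algorithm. Part 2 of the theorem is proved in Appendix~\ref{app:upper}.

\subsection{The lower bound on a continuous ball}

\begin{prop}\label{prop:core}
There is a universal $c_0\in(0,1/16)$ with the following property. Let $B\subset\R^d$ be a ball with center $x_0$ and radius $\rho$, and let $\kt$ be a Nystr\"om-type kernel with $r$ landmarks. If
\[
|\kt|\le e^{c_0\rho^2}k\ \text{ on }B\times B\qquad\text{and}\qquad\kt(x_0,x_0)\ge e^{-c_0\rho^2},
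\]
then $r\ge(c_0\rho^2/d)^d$.
\end{prop}

The idea is to average the kernel over complex values of its first argument. Proposition~\ref{prop:flat} shows that the result has a Gaussian peak in the second argument, and Proposition~\ref{prop:peak} shows that this requires many terms.

\begin{proof}
By translation, assume $x_0=0$. Let $\eps=10^{-4}$, take $\sigma$ from Proposition~\ref{prop:flat}, and set $s=\sigma\rho$ and $c_0=\sigma^2/42000$. Then $c_0\rho^2\le\eps s^2/2$, so that proposition applies. We may assume $d\le\eps s^2$, since otherwise the claimed bound is less than $1$.

For $u\in\R^d$, define the $r$-term exponential sum
\[
G_u(y):=\sum_{i,j}a_{ij}\,e^{-|z_i-u|^2/32}\,e^{z_j\cdot y}.
\]
Let $\xi\sim\mathcal N(0,I_d/16)$. For real $u$ and $y$ we have
\begin{align}
\int_{\R^d}G_u(0)\,du&=(32\pi)^{d/2}f(0,0),\label{eq:mass}\\
G_u(y)&=e^{-|u-y|^2/32}\;\E f\big(\tfrac{u-y}{16}+i\xi,\;y\big).\label{eq:average}
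\end{align}
Both identities follow term by term from \eqref{eq:f}. For the second, use
\[
\E\,e^{(z-y)\cdot((u-y)/16+i\xi)}=e^{(z-y)\cdot(u-y)/16-|z-y|^2/32}=e^{(|u-y|^2-|z-u|^2)/32}.
\]

\emph{Some $G_u$ is not small at the origin.} By \eqref{eq:average} and \eqref{eq:growth},
\begin{equation}\label{eq:tail}
|G_u(0)|\le e^{-|u|^2/32+|u|^2/512}\,\E e^{|\xi|^2/2}\le2^{d/2}e^{-|u|^2/36}.
\end{equation}
Let $\Gamma=\max_u|G_u(0)|$. Then $|G_u(0)|\le\Gamma^{1/2}2^{d/4}e^{-|u|^2/72}$, and \eqref{eq:mass} gives
\[
e^{-\eps s^2/2}\le f(0,0)\le\Gamma^{1/2}\,2^{d/4}(72/32)^{d/2}\le2^d\,\Gamma^{1/2}.
\]
Thus $\Gamma\ge e^{-3\eps s^2}$. Fix a maximizer $u$. By \eqref{eq:tail}, $|u|^2\le144\eps s^2$, so $|u|\le s/4$.

\emph{This $G_u$ is small on a shell.} Let $s/2\le|y|\le s$ and $x=(u-y)/16+i\xi$, so that $|\Re x|\le s/8$. If $|\xi|\le s/2$, Proposition~\ref{prop:flat} gives $|f(x,y)|\le2e^{\eps s^2+3|\xi|^2/2}$. If $|\xi|>s/2$, then $|x-y|^2\le(9s/8)^2+|\xi|^2\le8|\xi|^2$, and \eqref{eq:growth} gives $|f(x,y)|\le e^{4|\xi|^2}$. Since $\E e^{4|\xi|^2}=2^{d/2}$ and $|u-y|\ge s/4$, we obtain from \eqref{eq:average} that
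\[
|G_u(y)|\le2^{1+d/2}e^{\eps s^2-s^2/512}\le e^{3\eps s^2-s^2/512}.
\]
Proposition~\ref{prop:peak} now yields
\[
42\,d\,r^{1/d}\ge s^2/512-6\eps s^2\ge s^2/1000=42\,c_0\rho^2.\qedhere
\]
\end{proof}

\subsection{Passing to a finite data set}

For the rest of the paper, $\rho=\sqrt{2A}$ is the radius of $\Omega$. After rescaling, the set $X$ in part 1 of Theorem~\ref{thm:main} is a $(100\rho)^{-1}$-net.

\begin{lemma}\label{lem:net}
Let $\rho\ge1$ and $M\ge1$, and let $X$ be a $(100\rho)^{-1}$-net of $\Omega$. Suppose that $|f|\le M$ on $X\times X$. Then $|f|\le2M$ on $B_{\rho/2}\times B_{\rho/2}$ if $\Omega$ is the ball, and on $\Omega\times\Omega$ if $\Omega$ is the sphere.
\end{lemma}

\begin{proof}
We use the following fact in both cases. Let $\psi$ be entire, with $|\psi|\le e^{8\rho^2}$ on the strip $|\Im\zeta|\le1$ and $\max_\R|\psi|=|\psi(0)|=M^*\ge1$. If $|\psi(\tau)|\le M$ for some real $\tau$ with $|\tau|\le(50\rho^2)^{-1}$, then $M^*\le2M$. Indeed, the three-lines theorem gives $|\psi(\zeta)|\le M^*e^{8\rho^2|\Im\zeta|}$ on the strip. Cauchy's estimate then gives $|\psi'|\le8e\rho^2M^*$ on $\R$, so $M^*\le M+(8e/50)M^*$.

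\emph{The ball.} Fix $w_0\in B_{\rho/2}\times B_{\rho/2}$, and let $\varphi(w)=f(w)e^{-6(w-w_0)\cdot(w-w_0)}$ for $w\in\CC^{2d}$. By \eqref{eq:growth} and $|w_0|^2\le\rho^2/2$,
\[
|\varphi(w)|\le\exp\big(\rho^2-4|\Re w-w_0|^2+7|\Im w|^2\big).
\]
Let $M^*=\max_{\R^{2d}}|\varphi|\ge|f(w_0)|$. We may assume $M^*>1$. A maximizer $w^*$ is then within $\rho/2$ of $w_0$, so it lies in $B_\rho\times B_\rho$. It is thus within $\sqrt2/(100\rho)$ of a point of $X\times X$, where $|\varphi|\le M$. Apply the fact to $\psi(\zeta)=\varphi(w^*+\zeta\rho\omega)$, where $\omega$ is a unit vector directed toward that point.

\emph{The sphere.} Let $(x^*,y^*)$ maximize $|f|$ on $\Omega\times\Omega$. Again we may assume that the maximum exceeds $1$. Move $x^*$ and $y^*$ along great circles $x(\zeta)$ and $y(\zeta)$, at constant angular speeds at most $1$, so that both reach $X$ at time $\tau=\pi/(200\rho^2)$. These curves extend to entire functions, and $|x(\zeta)|^2,|y(\zeta)|^2\le\rho^2\cosh2\le4\rho^2$ for $|\Im\zeta|\le1$. By \eqref{eq:growth}, the fact applies to $\psi(\zeta)=f(x(\zeta),y(\zeta))$.
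\end{proof}

\subsection{Error in the kernel, the distance and the coupling}

Let $c_1=c_0^2$, and let $\Kt$ be a Nystr\"om approximation with positive entries and $r<(c_1A/d)^d$ landmarks. Since $r\ge1$, we have $c_1A>1$, and in particular $\rho\ge1$.

\paragraph{The kernel.}
We claim that $\|\log\Kt-\log K\|_\infty\ge c_1A$. Suppose otherwise. Then Lemma~\ref{lem:net} applies with $M=e^{c_1A}$, and $2M\le e^{c_1\rho^2}$.

If $\Omega$ is the ball, choose $x_0\in X$ within $(100\rho)^{-1}$ of the origin. Then $\kt(x_0,x_0)\ge e^{-c_1A}$. Since $c_1\le c_0/16$, Proposition~\ref{prop:core} applies to the ball of radius $\rho/4$ about $x_0$. It gives $r\ge(c_0A/(8d))^d$, a contradiction.

If $\Omega$ is the sphere, we first extend the bound to the solid ball $B_\rho\subset\R^{d+1}$. All landmarks have norm $\rho$. By \eqref{eq:f}, the function $g(x,y)=e^{x\cdot y}f(x,y)$ therefore satisfies $\Delta_xg=\Delta_yg=\rho^2g$. On $B_\rho\times B_\rho$, each of the functions $v=\pm g-2Me^{x\cdot y}$ then satisfies $\Delta v\ge\rho^2v$ in either variable. Such a function cannot have a positive interior maximum in that variable. Since $v\le0$ on $\Omega\times\Omega$, we conclude, first in $y$ and then in $x$, that
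\[
|f|\le2M\le e^{c_0^2\rho^2}\qquad\text{on }B_\rho\times B_\rho.
\]

Now fix a landmark $z$ and put $x_0=\sqrt{1-c_0}\,z$. The hyperplane $L$ through $x_0$ orthogonal to $z$ meets $B_\rho$ in a $d$-dimensional ball with center $x_0$ and radius $\sqrt{c_0}\,\rho$. If $z_i'$ is the projection of $z_i$ onto $L$, then $k(\cdot,z_i)$ is a constant multiple of $k(\cdot,z_i')$ on $L$. By Lemma~\ref{lem:growth}, the restriction of $\kt$ to $L\times L$ is thus a Nystr\"om-type kernel with at most $r$ landmarks. Moreover $\kt(\cdot,z)=k(\cdot,z)$ and $|x_0-z|\le c_0\rho$, so the Cauchy--Schwarz inequality gives
\[
\kt(x_0,x_0)\ge k(x_0,z)^2\ge e^{-c_0^2\rho^2}.
\]
Proposition~\ref{prop:core}, applied in $L$, gives $r\ge(2c_1A/d)^d$. This contradiction proves the claim, and hence \eqref{eq:log}.

\paragraph{The distance.}
Let $E=\log\Kt-\log K$, and choose $x,y\in X$ with $|E_{xy}|\ge c_1A$. For $\p=\delta_x$ and $\q=\delta_y$, we have $W(\Kt)-W(K)=-\eta^{-1}E_{xy}$. This proves \eqref{eq:value}.

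\paragraph{The coupling.}
Fix a landmark $z$. The row and the column of $E$ indexed by $z$ vanish. Let $N=\lceil7\rho\rceil\le8\rho$. Divide shortest paths in $\Omega$ from $z$ to $x$ and from $z$ to $y$ into $N$ equal parts, and move the division points to the net. This gives sequences $z=x_0,\dots,x_N=x$ and $z=y_0,\dots,y_N=y$ in $X$, with steps of length at most $1$. The $N^2$ mixed differences
\[
\delta_{ij}=E_{x_iy_j}+E_{x_{i+1}y_{j+1}}-E_{x_iy_{j+1}}-E_{x_{i+1}y_j}
\]
sum to $E_{xy}$. Hence some $\delta=\delta_{ij}$ has $|\delta|\ge c_1/128$. In particular, $x_i\ne x_{i+1}$ and $y_j\ne y_{j+1}$.

Let $\p$ and $\q$ be uniform on $\{x_i,x_{i+1}\}$ and $\{y_j,y_{j+1}\}$. The corresponding mixed difference of $\log K$ is $\delta'=(x_{i+1}-x_i)\cdot(y_{j+1}-y_j)\in[-1,1]$. Scaling rows and columns preserves mixed differences of logarithms. Thus the $2\times2$ coupling $\Sink(K)$ has both diagonal entries equal to $S(\delta'/2)/2$, where $S(a)=(1+e^{-a})^{-1}$. The same holds for $\Kt$, with $\delta'+\delta$ in place of $\delta'$. Since $S'\ge1/6$ on $[-1,1]$,
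\[
\|\Sink(\Kt)-\Sink(K)\|_1=2\,\big|S(\tfrac{\delta'+\delta}2)-S(\tfrac{\delta'}2)\big|\ge\tfrac16\min(|\delta|,1)\ge\frac{c_1}{768}.
\]
This proves \eqref{eq:plan}, and part 1 of the theorem holds with $c=c_1/768$. \qed

\section{Random data}\label{sec:random}

We now prove Theorem~\ref{thm:random}. We use two known results.

\begin{itemize}
\item[(R)] \citep{BG73} Let $V\subset\R^\ell$ be a convex body, and let $V'\subseteq V$ have relative volume $1-\delta^\ell>0$. Every real polynomial $g$ of degree at most $D$ satisfies $\sup_V|g|\le T_D\big(\frac{1+\delta}{1-\delta}\big)\sup_{V'}|g|$. Here $T_D$ is the Chebyshev polynomial, so the factor is at most $\big(\frac{1+\sqrt\delta}{1-\sqrt\delta}\big)^D$.
\item[(VC)] \citep[see][]{DL01} For a class of sets of VC dimension at most $v\ge1$ and $n\ge Cv/\gamma^2$ independent samples, the empirical and true measures differ by at most $\gamma/4$ on the whole class, with probability at least $1-e^{-c\gamma^2n}$.
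\end{itemize}

Put $t=c_0\rho^2/4$ and $D=\lceil12\rho^2\rceil$. The theorem is vacuous unless $A>1/c$. By taking $c$ small, we may thus assume that $t\ge2$, $\log n\le t/8$, and $r<(t/d)^d$. Let $\gamma=\delta_0^{2d}$, for a small universal $\delta_0$ fixed below.

We condition on two events that do not involve $\kt$. The first is the conclusion of (VC) for the sets $\{x\in\R^d:|g(x)|>1\}$, where $g$ has degree at most $D$. Each is a union of two positivity sets of such polynomials, so this class has VC dimension $O((D+1)^d)$. The second is that $X$ has at least $c_dn$ points in $B_{\sqrt t/4}$, a ball of relative volume $(\sqrt{c_0}/8)^d$. For $n\ge C_dA^d$, both hold with probability at least $1-2e^{-c_dn}$.

Apply Proposition~\ref{prop:core} to all balls of radius $\rho/2$ centered in $B_{\rho/2}$. It leaves two possibilities.

\paragraph{Case 1: $\kt(x,x)<e^{-t}$ for all $x\in B_{\rho/2}$.}
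For $x,y\in B_{\sqrt t/4}$, positive semidefiniteness gives $|\kt(x,y)|<e^{-t}$, while $k(x,y)\ge e^{-t/8}$. Hence $\log f\le-t/2$ on all pairs from $X\cap B_{\sqrt t/4}$. If $\p$ and $\q$ are uniform on this set, then $W(\Kt)\ge W(K)+t$. Both claims follow.

\paragraph{Case 2: $|f|>e^t$ somewhere on $V:=B_\rho\times B_\rho$.}
By \eqref{eq:growth} and Cauchy's estimate, the homogeneous part of $f$ of degree $j$ has modulus at most $e^{8\rho^2}2^{-j}$ on $V$. So the Taylor polynomial $g$ of $f$ of degree $D$ satisfies $|f-g|\le1$ on $V$. Let
\[
\mathcal E=\{w\in V:|g(w)|>e^{t/2}+1\}.
\]
Then $|f|>e^{t/2}$ on $\mathcal E$. Also $\sup_V|g|\ge e^t-1\ge e^{t/4}(e^{t/2}+1)$. Since $t/D$ is bounded below by a universal constant, (R) shows that $\mathcal E$ has relative volume at least $\delta_0^{2d}=\gamma$ for a universal $\delta_0>0$.

Every section of $\mathcal E$, in either variable, is the intersection with $B_\rho$ of a set in our VC class. Replace the uniform measure by the empirical measure in one variable at a time. By Fubini's theorem, at least $\gamma n^2/2$ pairs of $X\times X$ lie in $\mathcal E$. This proves the first claim.

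For the second, partition $B_\rho$ into $C_d$ cells of diameter at most $\sqrt t/4$. Some product of two cells contains at least $c_dn^2$ of these pairs. View them as edges of a bipartite graph. Each edge meets at most $2n$ edges, so a maximal matching has at least $c_dn$ edges. Let $P$ be the uniform distribution on such a matching, and let $\p,\q$ be its marginals.

Fix a pair $(x_0,y_0)$ in the matching. Up to a function of $x$ plus a function of $y$, the cost $-\log k(x,y)$ equals $-(x-x_0)\cdot(y-y_0)$. This has modulus at most $t/16$ on the two cells. Hence
\[
\langle-\log K,\,P-\Sink(K)\rangle\le t/8,\qquad H(\Sink(K))-H(P)\le\log n\le t/8.
\]
Finally, $\log\Kt\ge\log K+t/2$ on the support of $P$. Using $P$ in the definition of $W(\Kt)$ gives
\[
W(\Kt)\le W(K)+2\big(\tfrac t8+\tfrac t8-\tfrac t2\big)=W(K)-\tfrac t2 ,
\]
which proves the second claim. \qed

\appendix
\section{Omitted proofs}

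\subsection{The upper bound in Theorem~\ref{thm:main}}\label{app:upper}

We combine the Taylor truncation used by \citet{ABRN} with maximal-volume selection \citep{GT01}. Let $m=\lceil50(\rho^2+d)\rceil$. Split the feature map from Lemma~\ref{lem:growth} as $\phi=\phi_0+\phi_1$, where $\phi_0$ contains the monomials of degree at most $m$. On $\Omega$,
\[
\|\phi_1(x)\|^2\le\frac{\rho^{2(m+1)}}{(m+1)!}\le\tau:=(e/50)^{m+1}.
\]
Let $r$ be the dimension of the span of $\phi_0(X)$. It is at most the dimension of the space of polynomials of degree at most $m$ restricted to $\Omega$. For both the ball and the sphere, this gives $r\le2\binom{m+d}d\le(C+CA/d)^d$.

Choose $z_1,\dots,z_r\in X$ to maximize the volume spanned by the vectors $\phi_0(z_i)$. By Cramer's rule, each $\phi_0(x)$ with $x\in X$ is a combination of these vectors with coefficients in $[-1,1]$. Hence $\phi(x)$ is within $(r+1)\sqrt\tau$ of the span of the $\phi(z_i)$. The entries of $K-\Kt$ are inner products of residuals from this span, so
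\[
\|K-\Kt\|_\infty\le(r+1)^2\tau\le4^d(4e/50)^{m+1}\le e^{-m}.
\]
All entries of $K$ are at least $e^{-2\rho^2}$. The relative error is therefore at most $e^{-48\rho^2-50}$, which implies the claim. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

We construct a nearly positive measure on $X$ that annihilates one row of the entrywise ratio $\Kt/K$. After rescaling, $X=N^{-1/2}\{-N,\dots,N\}^d$. Let $u(z)=e^{z/\sqrt N}$, where exponentials, products and quotients of vectors are taken coordinatewise. For fixed $x\in X$ and $y=\beta/\sqrt N$,
\begin{equation}\label{eq:row}
\Kt_{xy}/K_{xy}=\sum_{i=1}^rb_i'\,\big(u(z_i)/u(x)\big)^\beta,
\end{equation}
with coefficients $b_i'$ independent of $\beta$. Put $m=\lfloor r^{1/d}\rfloor$. It suffices to derive a contradiction from
\begin{equation}\label{eq:assume}
N\ge C_d\,m\,(t+\log3m)
\end{equation}
for a sufficiently large $C_d$.

\paragraph{Choosing the row.}
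Since $r<(m+1)^d$, some nonzero real polynomial $Q_0$, of degree at most $m$ in each variable, vanishes at every $u(z_i)$. Let
\[
Q(u)=Q_0(u)\prod_{j=1}^d\big((u_j-1)(2-u_j)\big)^m,
\]
and let $u^*$ maximize $|Q|$ on $[1,2]^d$. By Chebyshev's inequality for polynomials, the maximum modulus of a polynomial of degree $m$ on $[1,2]$ is at most $4^m$ times that on $[\frac54,\frac74]$. On the smaller interval, $(u_j-1)(2-u_j)\ge3/16$. Varying one coordinate of $u^*$ therefore shows that $(u_j^*-1)(2-u_j^*)\ge3/64$ for every $j$.

Since $u_j^*$ is bounded away from the endpoints, the Green function of $\CC\setminus[1,2]$ with pole at infinity is at most $C|\zeta|$ at $u_j^*+\zeta$. The Bernstein--Walsh inequality, applied in each variable, gives
\[
|Q(u^*+\zeta)|\le|Q(u^*)|\,e^{Cm\|\zeta\|_1}\qquad(\zeta\in\CC^d).
\]
Choose $x\in X$ with $\|u(x)-u^*\|_\infty\le3/N$. By Cauchy's estimate and \eqref{eq:assume}, $|Q(u(x))|\ge|Q(u^*)|/2$. Thus the polynomial $Q_x(w):=Q(u(x)w)/Q(u(x))$ satisfies $|Q_x(w)|\le4e^{Cm\|w-1\|_1}$. Cauchy's estimate with radii $\alpha_j/(Cm)$ now gives
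\[
Q_x(w)=1+\sum_{\alpha\ne0}q_\alpha(w-1)^\alpha,\qquad|q_\alpha|\le(Cm)^{|\alpha|_1}/\alpha!,
\]
where $\alpha$ ranges over $\{0,\dots,3m\}^d$. By construction, $Q_x$ vanishes at every $u(z_i)/u(x)$.

\paragraph{A nonnegative multiple of $Q_x$.}
We identify summable sequences on $\Z^d$ with Laurent series in $w$. Products are then convolutions, and inequalities are meant coefficientwise. We smooth by repeated averaging, as in the classical construction of bump functions \citep[Section~1.3]{Hor83}. For a positive integer $\Lambda$, set
\[
\chi_\ell(\zeta)=\frac{1+\zeta+\dots+\zeta^{\ell-1}}\ell,\qquad\ell_i=\lceil\Lambda/i\rceil,\qquad\Psi(w)=\prod_{j=1}^d\prod_{i=1}^{3m}\chi_{\ell_i}(w_j).
\]
The degree of $\Psi$ in each variable is at most $\Lambda(1+\log3m)$. Let $\nu$ be the probability distribution on $\Z^d$ proportional to $e^{-|\beta|_1/\Lambda}$.

Let $\nu'$ be the convolution of $\nu$ with any nonnegative summable sequence. A shift by at most $\Lambda$ in one coordinate changes its entries by a factor of at most $e$. Hence $(w_j^\ell+1)\nu'\le2e\,\chi_\ell(w_j)\nu'$ for $\ell\le\Lambda$. We also have $(w_j-1)\chi_\ell(w_j)=(w_j^\ell-1)/\ell$. Pair the $\alpha_j$ factors $w_j-1$ in $(w-1)^\alpha$ with $\chi_{\ell_1}(w_j),\dots,\chi_{\ell_{\alpha_j}}(w_j)$, and apply these two observations to each pair. This gives
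\[
|(w-1)^\alpha\Psi\nu|\le\alpha!\,(2e/\Lambda)^{|\alpha|_1}\,\Psi\nu,\qquad\|(w-1)^\alpha\Psi\|_1\le\alpha!\,(2/\Lambda)^{|\alpha|_1}.
\]
Choose $\Lambda=O_d(m)$ so large that $\sum_{\alpha\ne0}(2eCm/\Lambda)^{|\alpha|_1}\le1/2$. Then $Q_x\Psi\nu\ge0$ and $\|Q_x\Psi\|_1\le2$.

\paragraph{Truncation.}
Let $\nu_0$ be the restriction of $\nu$ to $\|\beta\|_\infty\le N/2$. The discarded mass is $\delta\le2de^{-N/(2\Lambda)}$. By \eqref{eq:assume}, we have $\delta<e^{-2t}/3$, and $\mu:=Q_x\Psi\nu_0$ is supported in $\{-N,\dots,N\}^d$. The coefficients of $\mu$ sum to $1-\delta$. Since $\|\mu-Q_x\Psi\nu\|_1\le2\delta$, its negative coefficients have total mass at most $2\delta$.

As a Laurent polynomial, $\mu$ vanishes at every $u(z_i)/u(x)$. Summing \eqref{eq:row} against $\mu$, with $y=\beta/\sqrt N$, we obtain
\[
0=\sum_\beta\mu_\beta\,\frac{\Kt_{xy}}{K_{xy}}\ge(1-\delta)e^{-t}-2\delta e^t>0,
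\]
a contradiction. \qed

\end{document}
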